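\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Asymptotic Classification of Dissipative Evolution Equations]
{Classification of the Asymptotic Behaviour of Dissipative Linear Evolution Equations in Hilbert Space under State--independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a linear evolution equation in a separable Hilbert space whose solution operators are contractions. It is perturbed by Brownian noise with a deterministic, time--dependent coefficient, which need not be Hilbert--Schmidt. We determine the expected supremum of the squared norm of the stochastic convolution up to numerical constants. It is the sum of the largest mean square and of a Dini integral of the operator norm of the conditional covariance, minimised over changes of time. Suppose that the unperturbed solutions tend to zero, at whatever rate, and that the perturbed solution is continuous in mean square. We then obtain necessary and sufficient conditions for the almost sure upper limit of its norm to be zero, positive and finite, or infinite. For exponentially stable equations with a bounded noise coefficient, these reduce to a series test and a condition on the mean square. An example shows that, in general, series tests of the finite--dimensional type cannot decide convergence. We also characterise the continuity of paths, and find the almost sure order of growth for autonomous equations with locally bounded paths.
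\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the question of exactly how much external noise a dissipative linear system can absorb. The system is described by the deterministic equation
\[
x'(t)=A(t)x(t),\quad t\geq 0;\qquad x(0)=\xi\in H,
\]
where $H$ is a separable Hilbert space and the operators $A(t)$ may be unbounded. By \emph{dissipative} we mean that the norm of a solution never increases, so that the solution operators $U(t,s)$ are contractions. Heat equations, and damped wave equations in the energy norm, are of this type. So is every asymptotically stable autonomous equation in $\mathbb{R}^d$, for a suitable inner product. We wish to classify the pathwise behaviour of
\begin{equation}\label{eq.sde}
dX(t)=A(t)X(t)\,dt+\sigma(t)\,dB(t),\quad t\geq 0;\qquad X(0)=\xi,
\end{equation}
where $B$ is a cylindrical Brownian motion and $\sigma$ is deterministic.

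In finite dimensions the problem is well understood. Motivated by simulated annealing, Chan and Williams~\cite{CW} and Chan~\cite{Chan} showed that noise of decreasing intensity preserves convergence to equilibrium exactly when $\|\sigma(t)\|^2\log t\to0$. Appleby, Gleeson and Rodkina~\cite{AGR} relaxed the monotonicity. Appleby, Cheng and Rodkina~\cite{ACR}, whose paper is our starting point, removed it. For a stable constant or periodic matrix $A$ they considered the series
\begin{equation}\label{eq.acr}
\sum_{n=0}^\infty\left\{1-\Phi\left(\epsilon\Big/\Big(\int_n^{n+1}\|\sigma(s)\|_F^2\,ds\Big)^{1/2}\right)\right\},
\end{equation}
where $\Phi$ is the standard normal distribution function and $\|\cdot\|_F$ is the Frobenius norm. They proved that $\limsup_{t\to\infty}\|X(t)\|$ is zero if the series converges for all $\epsilon>0$, infinite if it converges for none, and positive and finite otherwise. Nonlinear equations are treated in~\cite{ACR2}. For Gaussian Markov sequences in $\mathbb{R}^d$, related criteria go back to Buldygin and Solntsev~\cite{BS}. The principle behind such tests is to cut time into blocks, and to apply the Borel--Cantelli lemma to the independent contributions of the blocks.

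In infinite dimensions even boundedness on $[0,1]$ is delicate. The usual tools give sufficient conditions. They include Kotelenez's inequality~\cite{Kot} and the dilation method~\cite{HS}, which require Hilbert--Schmidt noise, and the factorisation method~\cite{DKZ}, which requires spare integrability; see the survey~\cite{NV}. Recently Veraar and van Winden~\cite{VW} proved a maximal estimate for deterministic square integrable integrands and arbitrary semigroups, and disproved it for random integrands. Necessary and sufficient conditions for continuity were obtained for stationary \emph{diagonal} equations, in special cases by Iscoe, Marcus, McDonald, Talagrand and Zinn~\cite{IMMTZ}, and then by Fernique~\cite{Fer}. Fernique also reduced stationary vector--valued Gaussian processes to their scalar projections (see~\cite{Tal96}). Talagrand's majorising measure theorem~\cite{Tal87} applies to every Gaussian process, but here it calls for a measure on the product of the time axis with the unit ball of $H$. We know of no counterpart of \eqref{eq.acr} for general time--dependent coefficients in infinite dimensions.

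We give one here. Let $Q(s,t)$ be the covariance of $X(t)$ given the past up to time $s$. For a probability measure $\mu$ on the time axis, put
\[
D_\mu(t)=\int_0^t\log\frac{1}{\mu([s,t])}\;d_s\bigl(-\|Q(s,t)\|\bigr).
\]
Our key result is that, for $\xi=0$ and every countable set of times $I$,
\begin{equation}\label{eq.intro}
\E\sup_{t\in I}\|X(t)\|^2\;\asymp\;\sup_{t\in I}\tr Q(0,t)+\inf_\mu\,\sup_{t\in I}D_\mu(t),
\end{equation}
with constants $1/60$ and $300$. Thus only the trace and the largest eigenvalue of the covariance matter, and only measures on the half line are needed. Contractivity is the sole structural hypothesis: we do not assume stationarity, self--adjointness, analyticity, or any commutation between drift and noise. If the unperturbed solutions tend to zero and $X$ is continuous in mean square, it follows that
\[
\limsup_{t\to\infty}\|X(t)\|^2\;\asymp\;\limsup_{t\to\infty}\tr Q(0,t)+\inf_\mu\,\limsup_{t\to\infty}D_\mu(t),\quad\text{a.s.}
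\]
This classifies the solutions with no assumption on the rate of deterministic decay.

Since an infimum over measures may be awkward to evaluate, we remove it in two situations. For exponentially stable equations with a bounded noise coefficient, such as the heat equation with space--time white noise of varying intensity, we obtain a series test. It contains the trichotomy given by \eqref{eq.acr} for constant $A$. For autonomous equations on $[0,T]$, the second term in \eqref{eq.intro} may be replaced by $\int_0^T\|Q(0,h)\|\,dh/h$.

The integral $D_\mu$ adds up contributions from all time scales, and this cannot be avoided. We construct an exponentially stable equation whose solution has continuous paths, tends to zero in mean square, and passes the block test for \emph{every} division of time into blocks, yet is almost surely unbounded. The same example shows that, in contrast to~\cite{ACR}, the classification depends on the drift.

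The main results are stated in Section~\ref{sec.main}, and the explicit conditions in Section~\ref{sec.explicit}. Section~\ref{sec.semi} treats exponentially contractive equations with a dissipative Lipschitz nonlinearity. The estimate \eqref{eq.intro} is proved in Section~\ref{sec.key}, and the remaining sections deduce the other results from it.

\section{Discussion and Statement of Main Results}\label{sec.main}

\subsection{Notation}
Let $H$ and $K$ be nonzero real separable Hilbert spaces, and let $B$ be a cylindrical Brownian motion on $K$. For operators, $\|\cdot\|$ always denotes the operator norm. The Hilbert--Schmidt operators from $K$ to $H$ are denoted by $\mathcal{L}_2(K,H)$, and the Borel probability measures on $[0,\infty)$ by $\mathcal{P}$. We write
\[
N_k=2^{2^k},\quad k\geq0,\qquad\text{so that } N_{k+1}=N_k^2.
\]

We use two standard facts (see \cite[Chapter 3]{LT}). Let $W=\sup_j|g_j|$, where $(g_j)$ is a countable, centred, jointly Gaussian family, and let $\theta^2=\sup_j\E g_j^2$.
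\begin{itemize}
\item[(G1)] If $\PP[W<\infty]>0$, then $\E W^2<\infty$ and $\E W^4\leq C(\E W^2)^2$, where $C$ is universal.
\item[(G2)] If $\E W^2<\infty$, then $\PP[W>(2\E W^2)^{1/2}+\epsilon]\leq1-\Phi(\epsilon/\theta)$ for all $\epsilon>0$.
\end{itemize}
The second is the Gaussian isoperimetric inequality, together with the bound $(2\E W^2)^{1/2}$ for a median of $W$.

\subsection{Main results}
The unperturbed equation enters through linear operators $U(t,s)$ on $H$ which obey
\begin{equation}\label{eq.U}
U(t,t)=\Id,\quad U(t,s)U(s,r)=U(t,r),\quad\|U(t,s)\|\leq1,\qquad0\leq r\leq s\leq t.
\end{equation}
The noise enters through the kernel $G(t,r)=U(t,r)\sigma(r)$. All that we use about this kernel is that, for $0\leq s\leq t$,
\begin{equation}\label{eq.G}
G(t,\cdot)\in L^2(0,t;\mathcal{L}_2(K,H)),\qquad G(t,r)=U(t,s)G(s,r)\ \text{ for a.e. }r<s.
\end{equation}
The first condition is the one needed for the stochastic integral to exist in $H$. We allow any kernel obeying \eqref{eq.G}, so $\sigma(r)$ itself may take values in a space larger than $H$, as it does for boundary noise. The mild solution of \eqref{eq.sde} is
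\[
X(t,\xi)=U(t,0)\xi+Y(t),\quad\text{where}\quad Y(s,t)=\int_s^tG(t,r)\,dB(r),\quad Y(t)=Y(0,t).
\]
By \eqref{eq.G} we have
\begin{equation}\label{eq.markov}
Y(t)=U(t,s)Y(s)+Y(s,t),\quad 0\leq s\leq t.
\end{equation}
Define
\[
Q(s,t)=\int_s^tG(t,r)G(t,r)^*\,dr,\qquad q(s,t)=\|Q(s,t)\|,\qquad m(t)=\tr Q(0,t).
\]
Thus $m(t)=\E\|Y(t)\|^2$. The function $s\mapsto q(s,t)$ is continuous and non--increasing, and vanishes at $s=t$. Hence there is a finite atomless measure $\kappa_t$ on $[0,t]$ such that $\kappa_t((s,t])=q(s,t)$. For $\mu\in\mathcal{P}$ and a nonempty set $I\subseteq[0,\infty)$, we define
\begin{gather}
D_\mu(t)=\int_0^t\log\frac1{\mu([s,t])}\,\kappa_t(ds)\in[0,\infty],\label{def.D}\\
\tau(I)=\sup_{t\in I}m(t),\qquad\Gamma(I)=\inf_{\mu\in\mathcal{P}}\,\sup_{t\in I}D_\mu(t).\label{def.Gamma}
\end{gather}

One may think of $\mu$ as a clock. Let $s_h$ be the infimum of those $s\in[0,t]$ for which $\mu([s,t])<h$, with $s_h=t$ if there are none. Fubini's theorem gives
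\[
D_\mu(t)=\int_0^1\|Q(s_h,t)\|\,\frac{dh}{h}.
\]
So $D_\mu(t)$ is the Dini integral of the largest variance created during the last $h$ units of clock time.

To discuss paths in continuous time, we assume that
\begin{equation}\label{eq.cts}
\text{$(t,s)\mapsto U(t,s)$ is strongly continuous, and $Y$ is continuous in mean square.}
\end{equation}
Suprema and limits of paths are taken along rational times. By \eqref{eq.cts}, any other countable dense set gives the same values a.s., and they are the usual suprema and limits whenever a continuous version exists. Finally, global stability of the unperturbed equation means that
\begin{equation}\label{eq.stable}
\lim_{t\to\infty}U(t,s)x=0\quad\text{for every $s\geq0$ and $x\in H$.}
\end{equation}

Our first result is the classification.

\begin{theorem}\label{thm.classify}
Suppose that \eqref{eq.U}, \eqref{eq.G}, \eqref{eq.cts} and \eqref{eq.stable} hold, and let
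\[
\Lambda=\limsup_{t\to\infty}m(t)+\inf_{\mu\in\mathcal{P}}\,\limsup_{t\to\infty}D_\mu(t)\in[0,\infty].
\]
Then there is a deterministic $L\in[0,\infty]$, independent of $\xi$, such that
\begin{equation}\label{eq.L}
\limsup_{t\to\infty}\|X(t,\xi)\|^2=L\quad\text{a.s.},\qquad\frac{\Lambda}{60}\leq L\leq300\,\Lambda.
\end{equation}
Moreover, the following hold for each $\xi\in H$.
\begin{itemize}
\item[(A)] $\lim_{t\to\infty}X(t,\xi)=0$ a.s. if and only if $m(t)\to0$ and there is $\mu\in\mathcal{P}$ such that $D_\mu(t)\to0$ as $t\to\infty$.
\item[(B)] $0<\limsup_{t\to\infty}\|X(t,\xi)\|<\infty$ a.s. if and only if $0<\Lambda<\infty$.
\item[(C)] $\limsup_{t\to\infty}\|X(t,\xi)\|=\infty$ a.s. if and only if $\Lambda=\infty$.
\end{itemize}
\end{theorem}

The link with \eqref{eq.acr} can be seen as follows. Suppose that the block $[n,n+1]$ creates variance $\theta_n^2$. To make $\theta_n^2\log(1/\mu([n,n+1]))$ at most $\epsilon$, the clock must give this block mass at least $\exp(-\epsilon/\theta_n^2)$. Convergence of the series says that these masses have a finite sum.

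The same quantities govern the solution on finite intervals, where no stability is needed.

\begin{theorem}\label{thm.local}
Suppose that \eqref{eq.U}, \eqref{eq.G} and \eqref{eq.cts} hold.
\begin{itemize}
\item[(A)] For every interval $I\subseteq[0,\infty)$ of positive length,
\[
\tfrac1{60}\{\tau(I)+\Gamma(I)\}\leq\E\sup_{t\in I}\|Y(t)\|^2\leq300\{\tau(I)+\Gamma(I)\}.
\]
The process $Y$ is a.s. bounded on $I$ if these quantities are finite, and a.s. unbounded on $I$ otherwise.
\item[(B)] Let $T>0$. Then $Y$ has a continuous version on $[0,T]$ if and only if there is $\mu\in\mathcal{P}$ such that
\begin{equation}\label{eq.dini}
\lim_{h\downarrow0}\,\sup_{0\leq t\leq T}\int_{(t-h)^+}^t\log\frac1{\mu([s,t])}\,\kappa_t(ds)=0.
\end{equation}
\end{itemize}
\end{theorem}

Each choice of clock gives a maximal inequality. For instance, let $G(t,r)=U(t,r)\sigma(r)$, where $\sigma$ is strongly measurable with values in the bounded operators, and let $v=\int_0^T\|\sigma(r)\|^2\,dr\in(0,\infty)$. Take $\mu(dr)=\|\sigma(r)\|^2\,dr/v$ on $[0,T]$. Then $q(s,t)\leq v\mu([s,t])$, and the substitution $x=q(s,t)$ yields
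\begin{equation}\label{eq.opclock}
D_\mu(t)\leq\int_0^{q(0,t)}\log(v/x)\,dx\leq v,\quad0\leq t\leq T.
\end{equation}
Hence $\E\sup_{t\leq T}\|Y(t)\|^2\leq300\{\sup_{t\leq T}m(t)+v\}$. Here $v$ involves the operator norm of $\sigma$, where the classical inequality has the Hilbert--Schmidt norm.

\section{Explicit conditions on $\sigma$ for asymptotic classification}\label{sec.explicit}

We now give conditions in which no measure has to be chosen. Define
\begin{gather*}
\theta_n^2=\sup_{n\leq t\leq n+1}\|Q(n,t)\|,\qquad S(\epsilon)=\sum_{n=0}^\infty\{1-\Phi(\epsilon/\theta_n)\},\\
\epsilon_*=\inf\{\epsilon>0:S(\epsilon)<\infty\},\qquad m_*=\limsup_{t\to\infty}m(t),
\end{gather*}
with the conventions $\Phi(\infty)=1$ and $\inf\emptyset=\infty$.

\begin{theorem}\label{thm.series}
Suppose that \eqref{eq.U}, \eqref{eq.G} and \eqref{eq.cts} hold, and that $\|U(t,s)\|\leq ce^{-\lambda(t-s)}$ for some $c,\lambda>0$. Let $L$ be as in \eqref{eq.L}.
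\begin{itemize}
\item[(A)] We have $L\geq\max(m_*,\epsilon_*^2/4)$.
\item[(B)] Suppose also that $G(t,r)=U(t,r)\sigma(r)$, where $\sigma$ is strongly measurable and
\begin{equation}\label{eq.sigbdd}
\sup_{n\geq0}\int_n^{n+1}\|\sigma(r)\|^2\,dr<\infty.
\end{equation}
Then $L\leq C(m_*+\epsilon_*^2)$, where $C$ depends only on $c$ and $\lambda$. In particular, $X(t,\xi)\to0$ a.s. if and only if $m(t)\to0$ and $S(\epsilon)<\infty$ for all $\epsilon>0$.
\end{itemize}
\end{theorem}

Let $H=\mathbb{R}^d$, let $A$ be a stable matrix, and use the norm given by a quadratic Lyapunov function. Then $\theta_n^2$ is comparable to $\int_n^{n+1}\|\sigma(r)\|_F^2\,dr$, so $\epsilon_*<\infty$ forces both \eqref{eq.sigbdd} and $m_*=0$. We recover the trichotomy of~\cite{ACR}. In infinite dimensions the mean square condition is a separate restriction.

\begin{example}
Let $H=K=L^2(0,\pi)$, let $A$ be the Dirichlet Laplacian, and let $\sigma(t)=\eta(t)\Id$, with $\eta$ real and continuous. This is the heat equation with space--time white noise of intensity $\eta$. With $v_n=\int_n^{n+1}\eta^2(r)\,dr$ we have
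\[
e^{-2}v_n\leq\theta_n^2\leq v_n,\qquad m(t)=\int_0^t\eta^2(r)\sum_{k\geq1}e^{-2k^2(t-r)}\,dr.
\]
The sum is comparable to $(t-r)^{-1/2}$ when $t-r\leq1$, and decays exponentially afterwards. By Theorem~\ref{thm.series}, $X(t,\xi)\to0$ a.s. if and only if
\[
\sum_{n=0}^\infty e^{-\epsilon/v_n}<\infty\ \text{ for all }\epsilon>0,\qquad\text{and}\qquad\lim_{t\to\infty}\int_{t-1}^t\frac{\eta^2(r)}{\sqrt{t-r}}\,dr=0.
\]
\end{example}

Next we consider autonomous equations. By this we mean that $U(t,s)=e^{(t-s)A}$ for a strongly continuous contraction semigroup, and that $G(t,r)$ depends only on $t-r$, as it does when $\sigma$ is constant. Then \eqref{eq.cts} follows from \eqref{eq.G}, by the continuity of translation in $L^2$. Write $Q_t=Q(0,t)$ and
\[
\Psi(T)=\tr Q_T+\int_0^T\|Q_h\|\,\frac{dh}h.
\]

\begin{theorem}\label{thm.auto}
Suppose that the equation is autonomous and that \eqref{eq.G} holds.
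\begin{itemize}
\item[(A)] For every $T>0$ we have $\Psi(T)/180\leq\E\sup_{t\leq T}\|Y(t)\|^2\leq300\,\Psi(T)$.
\item[(B)] If $0<\Psi(1)<\infty$, then $Y$ has a continuous version, and there are universal constants $0<c_1\leq c_2<\infty$ such that
\[
c_1\leq\limsup_{t\to\infty}\frac{\|X(t,\xi)\|^2}{\Psi(t)+\|Q_t\|\log\log t}\leq c_2,\quad\text{a.s.}
\]
\item[(C)] If $\Psi(1)=\infty$, then $Y$ is a.s. unbounded on every interval of positive length.
\end{itemize}
\end{theorem}

The denominator in (B) is asymptotic to $t\log\log t$ for scalar Brownian motion, and to $\|Q_\infty\|\log t$ for an exponentially stable semigroup. The theorem also covers all contraction semigroups between these two extremes.

We can now show that block tests do not suffice in general. The same example shows that \eqref{eq.sigbdd} cannot be omitted from Theorem~\ref{thm.series}(B).

\begin{example}
Let $H=K=\ell^2$, with standard basis $(\mathbf{e}_k)_{k\geq1}$. Divide the positive integers into consecutive sets $E_1,E_2,\ldots$ with $|E_n|=n^2$. For $k\in E_n$ put
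\[
a_k=\frac{2^{-k}}n,\qquad A\mathbf{e}_k=-N_k\mathbf{e}_k,\qquad\sigma(t)\mathbf{e}_k=\sqrt{2N_ka_k}\,\one_{[n,n+1)}(t)\,\mathbf{e}_k.
\]
Only finitely many coordinates are excited in any bounded interval, so the paths are continuous. The operator $Q(s,t)$ is diagonal, with entries $Q^k(s,t)\leq a_k$. Since $\sum a_k<\infty$ and each $Q^k(0,t)$ tends to zero, we have $m(t)\to0$.

Let $(t_j)$ be any sequence increasing to infinity, and let $\epsilon>0$. Then $\sum_jQ^k(t_j,t_{j+1})\leq2N_ka_k$. The function $x^{-1}e^{-\epsilon/x}$ is bounded on $(0,\infty)$ and increasing on $(0,\epsilon]$. Therefore $\sum_j\exp(-\epsilon/Q^k(t_j,t_{j+1}))$ is finite for each $k$, and when $k\in E_n$ and $a_k\leq\epsilon$ it is at most
\[
2N_ke^{-\epsilon/a_k}=2\exp\bigl(2^k(\log2-\epsilon n)\bigr).
\]
These bounds are summable in $k$. Hence
\[
\sum_j\exp\left(-\frac{\epsilon}{\|Q(t_j,t_{j+1})\|}\right)<\infty\quad\text{for every $\epsilon>0$ and every $t_j\uparrow\infty$.}
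\]
By (G2), it follows that $Y(t_j,t_{j+1})\to0$ a.s. along each such sequence.

On the other hand, $Y(n,\cdot)$ solves an autonomous equation on $[n,n+1]$. For $k\in E_n$ and $1/N_k\leq h\leq1/N_{k-1}$ we have $\|Q(n,n+h)\|\geq(1-e^{-2})a_k$. By Jensen's inequality and Theorem~\ref{thm.auto}(A),
\[
\E\sup_{n\leq t\leq n+1}\|Y(t)\|^2\geq\frac{1-e^{-2}}{180}\sum_{k\in E_n}a_k2^{k-1}\log2=\frac{(1-e^{-2})\log2}{360}\,n.
\]
By (G1) and the continuity of the paths, $\limsup_{t\to\infty}\|X(t,\xi)\|=\infty$ a.s.

Finally, keep $\sigma$ and change the drift to $A\mathbf{e}_k=-N_k^2\mathbf{e}_k$. Theorem~\ref{thm.auto}(A), applied to the $k$--th coordinate, gives
\[
\E\sup_{t\geq0}\langle Y(t),\mathbf{e}_k\rangle^2\leq300\,\frac{a_k}{N_k}\bigl(2+\log(2N_k^2)\bigr).
\]
This is summable, and each coordinate tends to zero, so now $X(t,\xi)\to0$ a.s. Thus two exponentially stable self--adjoint drifts respond to the same noise in opposite ways.
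\end{example}

\section{Semilinear Equations}\label{sec.semi}

As in \cite{ACR,ACR2}, the linear classification can be transferred to other equations with the same noise by subtracting $Y$. Consider
\begin{equation}\label{eq.semi}
d\tilde X(t)=\{A(t)\tilde X(t)-f(\tilde X(t))\}\,dt+\sigma(t)\,dB(t),\qquad\tilde X(0)=\xi,
\end{equation}
where $f:H\to H$ obeys
\begin{equation}\label{eq.f}
f(0)=0,\qquad\langle x,f(x)\rangle\geq0,\qquad\|f(x)-f(y)\|\leq\beta\|x-y\|,\qquad x,y\in H.
\end{equation}
The constant $\beta$ need not be small. If $Y$ has continuous paths, Picard iteration gives a unique continuous mild solution.

\begin{theorem}\label{thm.semi}
Suppose that \eqref{eq.U}, \eqref{eq.G}, \eqref{eq.cts} and \eqref{eq.f} hold, that $\|U(t,s)\|\leq e^{-\lambda(t-s)}$ for some $\lambda>0$, and that $Y$ has continuous paths. Then the mild solution of \eqref{eq.semi} obeys
\[
\frac{\Lambda}{60(1+\beta/\lambda)^2}\leq\limsup_{t\to\infty}\|\tilde X(t)\|^2\leq300(1+\beta/\lambda)^2\Lambda,\quad\text{a.s.}
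\]
In particular, parts (A), (B) and (C) of Theorem~\ref{thm.classify} hold for $\tilde X$.
\end{theorem}

\section{A Key Theorem}\label{sec.key}

All of the preceding results rest on the following estimate. It needs no continuity in $t$, which will allow us to apply it to processes that are restarted from zero. For a nonempty set $I\subseteq[0,\infty)$, define
\[
M(I)=\sup\Big\{\E\max_{t\in F}\|Y(t)\|^2\;:\;F\subseteq I\text{ finite and nonempty}\Big\}.
\]

\begin{theorem}\label{thm.key}
Suppose that \eqref{eq.U} and \eqref{eq.G} hold. Then for every nonempty $I\subseteq[0,\infty)$,
\[
\tfrac1{60}\{\tau(I)+\Gamma(I)\}\leq M(I)\leq300\{\tau(I)+\Gamma(I)\}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm.key}: preliminary estimates}
The first lemma is a standard exponential estimate.

\begin{lemma}\label{lem.mart}
Let $(Z_s)_{s\in F}$ be a centred Gaussian martingale in a separable Hilbert space, indexed by a finite set $F\subset\mathbb{R}$, and let $C_s$ be the covariance of $Z_s$. Then for $p,b,x>0$,
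\[
\PP\bigl[\text{there is $s\in F$ with }\tr C_s+p\|C_s\|\leq b\text{ and }\|Z_s\|^2>xb\bigr]\leq e^{-p(x-2)/4}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the last element of $F$ with $\tr C_s+p\|C_s\|\leq b$; if there is none, there is nothing to prove. Put $\alpha=p/(4b)$. The eigenvalues $\lambda_i$ of $C_s$ obey $2\alpha\lambda_i\leq1/2$, so
\[
\E e^{\alpha\|Z_s\|^2}=\prod_i(1-2\alpha\lambda_i)^{-1/2}\leq e^{2\alpha\tr C_s}\leq e^{p/2}.
\]
Now apply Doob's inequality to the submartingale $e^{\alpha\|Z_r\|^2}$, $r\leq s$.
\end{proof}

For $0\leq r\leq r'\leq t$, let
\[
w(r,r';t)=\Big\|\int_r^{r'}G(t,u)G(t,u)^*\,du\Big\|.
\]
This is the largest variance at time $t$ which is due to the noise in $[r,r']$. By \eqref{eq.U} and \eqref{eq.G},
\begin{equation}\label{eq.w}
\kappa_t((r,r'])\leq w(r,r';t)\leq m(t),\qquad t\mapsto w(r,r';t)\text{ is non--increasing.}
\end{equation}
The next lemma shows that choosing the best of $2^j$ blocks gains a multiple of $j$ in the squared norm, and costs nothing at finer scales.

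\begin{lemma}\label{lem.select}
Let $n=2^j$, where $j\geq1$ is an integer. Suppose that
\[
0\leq s\leq r_1\leq r_1'\leq s_1\leq t_1\leq r_2\leq\cdots\leq r_n\leq r_n'\leq s_n\leq t_n,
\]
and let $F_i\subseteq[s_i,t_i]$ be finite and nonempty. Then
\[
\E\max_{t\in F_1\cup\dots\cup F_n}\|Y(s,t)\|^2\geq\frac1n\sum_{i=1}^n\Big\{\frac j2\,w(r_i,r_i';t_i)+\E\max_{t\in F_i}\|Y(s_i,t)\|^2\Big\}.
\]
\end{lemma}

\begin{proof}
Write $w_i=w(r_i,r_i';t_i)$. If $r_i<r_i'$, the operator $h\mapsto\int_{r_i}^{r_i'}G(t_i,u)h(u)\,du$ on $L^2(r_i,r_i';K)$ is compact and has norm $\sqrt{w_i}$. Let $h_i$ be a unit vector at which the norm is attained, extended by zero. If $r_i=r_i'$, let $h_i$ be any unit vector of $L^2(0,\infty;K)$ supported in $[t_n+i,t_n+i+1]$. The variables $g_i=\int_0^\infty\langle h_i,dB\rangle$ are independent and standard normal. They are also independent of the increments of $B$ on all the intervals $[s_l,t_l]$.

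For $t\in F_i$ put $y_i(t)=\int_{r_i}^{r_i'}G(t,u)h_i(u)\,du$. Then $\|U(t_i,t)y_i(t)\|^2=w_i$, so
\begin{equation}\label{eq.y}
\|y_i(t)\|^2\geq w_i,\quad t\in F_i.
\end{equation}
Let $\mathcal{G}_i$ be the $\sigma$--algebra generated by $g_i$, by $|g_l|$ for $l\neq i$, and by the increments of $B$ on $[s_i,t_i]$. For $t\in F_i$, Gaussian regression writes $Y(s,t)-Y(s_i,t)$ as a linear combination of $g_1,\dots,g_n$ plus a centred remainder independent of $\mathcal{G}_i$. The coefficient of $g_i$ is $y_i(t)$, and $\E[g_l\,|\,\mathcal{G}_i]=0$ for $l\neq i$. Hence
\[
\E[Y(s,t)\,|\,\mathcal{G}_i]=g_iy_i(t)+Y(s_i,t),\quad t\in F_i.
\]

Let $\Omega_i=\{|g_i|=\max_l|g_l|\}$, and let $\hat t_i$ be the first point of $F_i$ at which $\|Y(s_i,\cdot)\|$ is largest. Both are $\mathcal{G}_i$--measurable, and $(\hat t_i,Y(s_i,\hat t_i))$ is independent of $(g_1,\dots,g_n)$. The conditional Jensen inequality and \eqref{eq.y} give
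\begin{align*}
\E\bigl[\one_{\Omega_i}\|Y(s,\hat t_i)\|^2\bigr]
&\geq\E\bigl[\one_{\Omega_i}\|g_iy_i(\hat t_i)+Y(s_i,\hat t_i)\|^2\bigr]\\
&\geq\frac{w_i}n\,\E\max_lg_l^2+\frac1n\,\E\max_{t\in F_i}\|Y(s_i,t)\|^2.
\end{align*}
The cross term vanishes because $\E[g_i\one_{\Omega_i}]=0$.

Up to null sets, the events $\Omega_i$ partition the sample space, so we may sum over $i$. It remains to check that $\E\max_lg_l^2\geq j/2$. The $n/2$ variables $(g_{2l-1}^2+g_{2l}^2)/2$ are independent and exponential with mean one. Their maximum is at most $\max_lg_l^2$, and its mean is $\sum_{l\leq n/2}1/l\geq j/2$.
\end{proof}

\subsection{Organisation of the proof of Theorem~\ref{thm.key}}
For the lower bound, we iterate Lemma~\ref{lem.select} to estimate the average of $D_\nu$ with respect to $\nu$ itself. A minimax argument then produces a single clock. For the upper bound, we express $\|Y(t)\|^2$ as the energy which the state at time $t$ will dissipate in the future. We cut the future into intervals, one for each scale, and apply Lemma~\ref{lem.mart} to each. The pieces are orthogonal, so their squares add. Ordinary chaining would add their norms, and would not match the lower bound.

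The scales $N_k$ come from Talagrand's generic chaining, and the minimax step is an idea of Fernique; for both, see~\cite{TalBook}. The embedding in a martingale is a form of dilation, as in \cite{HS} and \cite[Proposition 2.1]{VW}. Chaining adapted to energy also appears in~\cite{VW}.

Throughout, we write $M$, $\tau$ and $\Gamma$ for $M(I)$, $\tau(I)$ and $\Gamma(I)$. Clearly $\tau\leq M$.

\subsection{Proof of the lower bound}
We may assume that $M<\infty$. Let $F\subseteq I$ be finite, and let $\nu$ be a probability measure on $F$. In Steps 1 and 2 we prove that
\begin{equation}\label{eq.avg}
\sum_{t\in F}\nu(\{t\})D_\nu(t)\leq57M,
\end{equation}
where terms with $\nu(\{t\})=0$ are omitted.

\emph{Step 1: discretisation.} Put $\phi(0)=0$, and $\phi(u)=\min\{t\in F:\nu([0,t])\geq u\}$ for $0<u\leq1$. Then $\phi$ is non--decreasing and carries Lebesgue measure to $\nu$. Call the intervals $(l/N_k,(l+1)/N_k]$, $0\leq l<N_k$, the \emph{cells of level $k$}, and let $(a_k(u),b_k(u)]$ be the one containing $u$. Put $p_k(u)=\phi(a_k(u))$ and $p_{-1}(u)=0$, and define
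\[
c_k(u)=w\bigl(p_{k-1}(u),p_k(u);\phi(u)\bigr),\qquad\tilde c_k(u)=w\bigl(p_{k-1}(u),p_k(u);\phi(b_{k+1}(u))\bigr).
\]
Both take values in $[0,\tau]$, and $\tilde c_k$ is constant on cells of level $k+1$.

Since $\phi$ is a step function, for almost every $u$ we have $p_k(u)=\phi(u)$ for all large $k$. The intervals $(p_{k-1}(u),p_k(u)]$ then partition $(0,\phi(u)]$. For $s\leq p_k(u)$ we have $\nu([s,\phi(u)])\geq u-a_k(u)$. Write
\[
\log\frac1{u-a_k(u)}=2^k\log2+\zeta_k(u)\leq2^{k+1}+(\zeta_k(u)-2^k)^+.
\]
Under Lebesgue measure $\zeta_k$ is exponential with mean one, so the last term has integral $e^{-2^k}$. Using \eqref{eq.w} and $\sum_{k\geq0}e^{-2^k}<1$, we get
\begin{equation}\label{eq.step1}
\int_0^1D_\nu(\phi(u))\,du\leq\tau+2\sum_{k\geq0}2^k\int_0^1c_k(u)\,du.
\end{equation}
On each cell of level $k$, the function $c_k$ is non--increasing, and $\tilde c_k(u)=c_k(b_{k+1}(u))$. The integral of $c_k-\tilde c_k$ over such a cell is therefore at most $\tau/N_{k+1}$, and its integral over $(0,1]$ is at most $\tau/N_k$. We bound $c_0$ and $c_1$ by $\tau$, and use $\sum_{k\geq2}2^k/N_k<1$. This gives
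\begin{equation}\label{eq.step1b}
\sum_{k\geq0}2^k\int_0^1c_k(u)\,du\leq4\tau+\sum_{k\geq2}2^k\int_0^1\tilde c_k(u)\,du.
\end{equation}

\emph{Step 2: iteration of Lemma~\ref{lem.select}.} For a cell $C=(a,b]$, let
\[
\Theta(C)=\E\max_{u\in C}\|Y(\phi(a),\phi(u))\|^2.
\]
Since $Y(s,t)$ is the conditional expectation of $Y(t)$ given the increments of $B$ after $s$, Jensen's inequality gives $\Theta(C)\leq M$. Let $\Theta_k$ be the average of $\Theta(C)$ over the cells of level $k$.

Fix $k\geq2$ and a cell $C=(a,b]$ of level $k-2$. It consists of $n=N_{k-2}$ cells of level $k-1$. In each of these choose one cell of level $k+1$, always in the same relative position, and call the chosen cells $C_1,\dots,C_n$ from left to right. Take any $u_i\in C_i$. We apply Lemma~\ref{lem.select} with $j=2^{k-2}$, $s=\phi(a)$, $F_i=\phi(C_i)$ and
\[
r_i=p_{k-1}(u_i),\quad r_i'=p_k(u_i),\quad s_i=p_{k+1}(u_i),\quad t_i=\phi(b_{k+1}(u_i)).
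\]
The result is
\[
\Theta(C)\geq\frac1n\sum_{i=1}^n\bigl\{2^{k-3}\tilde c_k(u_i)+\Theta(C_i)\bigr\}.
\]
Averaging over the relative position and over $C$, we obtain
\[
\Theta_{k-2}\geq2^{k-3}\int_0^1\tilde c_k(u)\,du+\Theta_{k+1},\quad k\geq2.
\]
These inequalities telescope, so
\[
\sum_{k\geq2}2^k\int_0^1\tilde c_k(u)\,du\leq8(\Theta_0+\Theta_1+\Theta_2)\leq24M.
\]
By \eqref{eq.step1} and \eqref{eq.step1b}, the left side of \eqref{eq.avg} is at most $9\tau+48M\leq57M$.

\emph{Step 3: choice of the clock.} Let $\nu_0$ be the uniform distribution on $F$. For probability measures $\mu,\nu$ on $F$, put
\[
\mathcal{D}(\mu,\nu)=\sum_{t\in F}\nu(\{t\})D_{(\mu+\nu_0)/2}(t).
\]
This function is finite and continuous, convex in $\mu$, and linear in $\nu$. By \eqref{eq.avg}, we have $\mathcal{D}(\nu,\nu)\leq57M+\tau\log2\leq58M$. The minimax theorem gives
\[
\min_\mu\max_\nu\mathcal{D}(\mu,\nu)=\max_\nu\min_\mu\mathcal{D}(\mu,\nu)\leq58M.
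\]
Thus for each finite $F\subseteq I$ there is $\mu\in\mathcal{P}$ with $D_\mu(t)\leq58M$ for all $t\in F$.

The probability measures on $[0,\infty]$ form a compact metrisable space under weak convergence. On this space $\mu\mapsto\mu([s,t])$ is upper semicontinuous, so $\mu\mapsto D_\mu(t)$ is lower semicontinuous by Fatou's lemma. The closed sets $\{\mu:D_\mu(t)\leq58M\}$, $t\in I$, have the finite intersection property, and so have a common element. Moving any mass at $\infty$ to $0$ does not increase $D_\mu$. Hence $\Gamma\leq58M$, and $\tau+\Gamma\leq60M$.

\subsection{Proof of the upper bound}
We may assume that $0<\tau<\infty$ and $\Gamma<\infty$. Fix $\mu\in\mathcal{P}$ with $\gamma:=\sup_{t\in I}D_\mu(t)<\infty$, and a finite set $F=\{t_1<\dots<t_n\}\subseteq I$. It is enough to prove that $\E\max_{t\in F}\|Y(t)\|^2\leq300(\tau+\gamma)$.

\emph{Step 1: embedding in a martingale.} Let $R_n=\Id$ and
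\[
R_j=\bigl(\Id-U(t_{j+1},t_j)^*U(t_{j+1},t_j)\bigr)^{1/2},\quad1\leq j<n.
\]
These operators are well defined by \eqref{eq.U}, and telescoping gives
\begin{equation}\label{eq.isom}
\sum_{j=i}^n\|R_jU(t_j,t_i)x\|^2=\|x\|^2,\quad x\in H.
\end{equation}
Define a centred Gaussian martingale $(Z_s)_{s\geq0}$ with values in $L^2([1,n+1);H)$ by
\[
Z_s(v)=R_j\int_0^{\min(s,t_j)}G(t_j,r)\,dB(r),\quad v\in[j,j+1).
\]
If $s\leq t_i$, $j\geq i$ and $v\in[j,j+1)$, then $Z_{t_i}(v)-Z_s(v)=R_jU(t_j,t_i)Y(s,t_i)$. By \eqref{eq.isom}, for $s\leq t_i$,
\begin{equation}\label{eq.embed}
\one_{[i,n+1)}(Z_{t_i}-Z_s)\text{ is the image of $Y(s,t_i)$ under a linear isometry.}
\end{equation}
For a Borel set $J\subseteq[1,n+1)$, let $C_s(J)$ be the covariance of $\one_JZ_s$, and put $\rho_s(J)=\tr C_s(J)$. Then $\rho_s$ is an atomless measure, which increases with $s$. By \eqref{eq.embed},
\begin{equation}\label{eq.rho}
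\rho_s([i,n+1))\leq m(t_i)\leq\tau,\quad s\leq t_i.
\end{equation}

\emph{Step 2: dividing the past.} Let $T_k$ consist of $0$ and the quantiles
\[
\min\{t\geq0:\mu([0,t])\geq l/N_k\},\quad1\leq l<N_k.
\]
Thus $|T_k|\leq N_k$. Let $\pi_k(t)$ be the largest point of $T_k\cap[0,t]$. A closed interval of $\mu$--measure greater than $1/N_k$ contains one of the quantiles. Therefore $\pi_k(t)<s\leq t$ implies $2^k\log2\leq\log(1/\mu([s,t]))$, and so
\[
\sum_{k\geq0}2^k\one_{\{s>\pi_k(t)\}}\leq\frac2{\log2}\log\frac1{\mu([s,t])},\quad0\leq s\leq t.
\]
Integrating against $\kappa_t$ gives
\begin{equation}\label{eq.past}
\sum_{k\geq0}2^kq(\pi_k(t),t)\leq3\gamma,\quad t\in F.
\end{equation}

\emph{Step 3: dividing the future.} For $s\in T_k$ with $s\leq t_n$, let $i(s)$ be the least $i$ such that $t_i\geq s$. By \eqref{eq.rho}, we can divide $[i(s),n+1)$ into at most $4^k$ intervals of the form $[v,v')$, each of $\rho_s$--measure at most $4^{-k}\tau$. Call this the $(k,s)$--division. Put $V_0=\{n+1\}$. For $k\geq1$, let $V_k$ consist of $V_{k-1}$, the integer $\min(k,n)$, and the right endpoints of the intervals in all the $(k,s)$--divisions. Since $4^k\leq N_k$, induction gives $|V_k|\leq N_k^3$.

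Fix $i\in\{1,\dots,n\}$, and let $v_k$ be the least point of $V_k\cap[i,n+1]$. The sequence $(v_k)$ is non--increasing, with $v_0=n+1$ and $v_k=i$ for $k\geq i$. Hence the intervals $J_{i,k}=[v_{k+1},v_k)$, some of them empty, partition $[i,n+1)$. By \eqref{eq.embed},
\begin{equation}\label{eq.orth}
\|Y(t_i)\|^2=\sum_{k\geq0}\|\one_{J_{i,k}}Z_{t_i}\|^2.
\end{equation}
Let $s=\pi_k(t_i)$. The interval of the $(k,s)$--division which contains $i$ has its right endpoint in $V_k$. It therefore contains $[i,v_k)$, and so $\rho_s(J_{i,k})\leq4^{-k}\tau$. Since $Z_s$ and $Z_{t_i}-Z_s$ are independent, \eqref{eq.embed} yields
\[
\|C_{t_i}(J_{i,k})\|\leq4^{-k}\tau+q(\pi_k(t_i),t_i).
\]
Put $d_{i,k}=\tr C_{t_i}(J_{i,k})+2^k\|C_{t_i}(J_{i,k})\|$. By \eqref{eq.rho} and \eqref{eq.past},
\begin{equation}\label{eq.cost}
d_{i,k}\leq2^{k+1}\tau,\qquad\sum_{k\geq0}d_{i,k}\leq3\tau+3\gamma.
\end{equation}

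\emph{Step 4: a union bound.} Let $\mathcal{B}_k=\{2^l\tau:l\in\mathbb{Z},\ -k\leq l\leq k+1\}$, so that $|\mathcal{B}_k|\leq N_k$. Consider the pairs $(J,b)$, where $b\in\mathcal{B}_k$ and $J=[v,v')$ with $v\in V_{k+1}$, $v'\in V_k$. There are at most $N_k^{10}\leq\exp(7\cdot2^k)$ of them. Let $x\geq34$, and for each pair apply Lemma~\ref{lem.mart} to $(\one_JZ_s)_{s\in F}$ with $p=2^k$. The union of all the exceptional events, over all $k$, has probability at most
\[
\sum_{k\geq0}\exp\bigl(-2^k(x-30)/4\bigr)\leq2e^{-(x-30)/4}.
\]
For each $i$ and $k$, by \eqref{eq.cost} there is $b\in\mathcal{B}_k$ with $d_{i,k}\leq b\leq2d_{i,k}+2^{-k}\tau$. Outside the exceptional events, \eqref{eq.orth} and \eqref{eq.cost} therefore give
\[
\|Y(t_i)\|^2\leq x\sum_{k\geq0}(2d_{i,k}+2^{-k}\tau)\leq8x(\tau+\gamma),\quad i=1,\dots,n.
\]
Integrating the tail bound, we conclude that
\[
\E\max_{t\in F}\|Y(t)\|^2\leq8(\tau+\gamma)(34+8/e)\leq300(\tau+\gamma).
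\]
This completes the proof of Theorem~\ref{thm.key}.\qed

\section{Proofs of Theorems~\ref{thm.classify} and~\ref{thm.local}}

\subsection{Proof of Theorem~\ref{thm.local}}
If $I$ is an interval of positive length, then $\E\sup_{t\in I}\|Y(t)\|^2=M(I)$, by monotone convergence and continuity in mean square. Part (A) therefore follows from Theorem~\ref{thm.key} and (G1).

We turn to part (B). For a finite partition $\Pi$ of $[0,T]$, let $\ell(t)$ be the largest point of $\Pi$ strictly less than $t$, with $\ell(0)=0$. The restarted process
\[
Y^\Pi(t)=Y(\ell(t),t)=Y(t)-U(t,\ell(t))Y(\ell(t))
\]
corresponds to the operators $U(t,s)\one_{\{\ell(s)=\ell(t)\}}$ and the kernel $G(t,r)\one_{\{r>\ell(t)\}}$. These obey \eqref{eq.U} and \eqref{eq.G}. So Theorem~\ref{thm.key} applies to $Y^\Pi$, with $\kappa_t$ replaced by its restriction to $(\ell(t),t]$. Let $M^\Pi$ denote $M([0,T])$ for this process. Since $\tr Q(s,t)\leq\E\|Y(t)-Y(s)\|^2$, we also have
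\[
\delta(h):=\sup\{\tr Q(s,t):0\leq s\leq t\leq T,\ t-s\leq h\}\to0\quad\text{as }h\downarrow0.
\]

Suppose that \eqref{eq.dini} holds. By Theorem~\ref{thm.key}, $M^\Pi\to0$ as the mesh of $\Pi$ tends to zero. Let $\mathbb{D}$ be the set of dyadic multiples of $T$ in $[0,T]$, and take $\Pi\subset\mathbb{D}$. The function $t\mapsto U(t,\ell(t))Y(\ell(t))$ is continuous apart from jumps of size $\|Y^\Pi(t)\|$ at points $t\in\Pi$. Hence, a.s.,
\[
\lim_{h\downarrow0}\ \sup_{s,t\in\mathbb{D},\,|t-s|\leq h}\|Y(t)-Y(s)\|\leq3\sup_{t\in\mathbb{D}}\|Y^\Pi(t)\|.
\]
The right side tends to zero in mean square as the mesh does. So $Y$ is a.s. uniformly continuous on $\mathbb{D}$, and by \eqref{eq.cts} its continuous extension is a version of $Y$.

Conversely, suppose that $Y$ has continuous paths on $[0,T]$. Each path has compact range, so the strong continuity of $U$ gives $\sup_{t\leq T}\|Y^\Pi(t)\|\to0$ as the mesh tends to zero. This supremum is at most $2\sup_{t\leq T}\|Y(t)\|$, which is square integrable by (G1). Thus $M^\Pi\to0$.

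For each $j\geq1$, choose two partitions with $M^\Pi<1/j$ and with no common point in $(0,T)$. Theorem~\ref{thm.key} supplies measures $\mu_j$ and $\mu_j'$ for which the integrals \eqref{def.D} of the respective restarted processes are at most $60/j$ on $[0,T]$. Let $\mu=\sum_{j\geq1}2^{-j-1}(\mu_j+\mu_j')$. For fixed $j$ and sufficiently small $h$, each interval $((t-h)^+,t)$ with $t\leq T$ misses at least one of the two partitions. The supremum in \eqref{eq.dini} is then at most $60/j+(j+1)\delta(h)$. Letting $h\downarrow0$ and then $j\to\infty$ proves \eqref{eq.dini}.\qed

\subsection{Proof of Theorem~\ref{thm.classify}}
For each $s$, \eqref{eq.markov} and \eqref{eq.stable} show that $X(t,\xi)-Y(s,t)=U(t,s)X(s,\xi)\to0$ a.s. as $t\to\infty$. Hence $\limsup_{t\to\infty}\|X(t,\xi)\|^2$ does not depend on $\xi$, and is determined by the increments of $B$ after any fixed time. By Kolmogorov's zero--one law it is a.s. equal to a constant $L\in[0,\infty]$.

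We claim that
\begin{equation}\label{eq.LM}
L=\lim_{T\to\infty}\E\sup_{t\geq T}\|Y(t)\|^2.
\end{equation}
This is clear if $L=\infty$. If $L<\infty$, then for some $T$ the supremum is finite with positive probability. It is then integrable by (G1), and \eqref{eq.LM} follows by dominated convergence.

As $T\to\infty$, we have $\tau([T,\infty))\downarrow\limsup_{t\to\infty}m(t)$. Exchanging the infima over $T$ and $\mu$ shows that $\Gamma([T,\infty))\downarrow\inf_\mu\limsup_{t\to\infty}D_\mu(t)$. Theorem~\ref{thm.local}(A) and \eqref{eq.LM} now give \eqref{eq.L}. Parts (B) and (C) follow, as does the sufficiency of the condition in (A).

Finally, suppose that $L=0$. Then $\Lambda=0$, so $m(t)\to0$, and there are $\mu_j\in\mathcal{P}$ with $\limsup_{t\to\infty}D_{\mu_j}(t)\leq1/j$. For $\mu=\sum_{j\geq1}2^{-j}\mu_j$ we have $D_\mu(t)\leq D_{\mu_j}(t)+j\,m(t)$ for every $j$. Hence $D_\mu(t)\to0$.\qed

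\section{Proofs of Theorems~\ref{thm.series} and~\ref{thm.auto}}

\subsection{Proof of Theorem~\ref{thm.series}}
We use the block decomposition of~\cite{ACR}. The variables $W_n=\sup_{n\leq t\leq n+1}\|Y(n,t)\|$ are independent. By \eqref{eq.markov} we have $W_n\leq2\sup_{n\leq t\leq n+1}\|Y(t)\|$, and
\[
Y(t)=Y(n,t)+\sum_{j=0}^{n-1}U(t,j+1)Y(j,j+1),\quad n\leq t\leq n+1.
\]
It follows that
\begin{equation}\label{eq.blocks}
\frac12\limsup_{n\to\infty}W_n\leq\sqrt L\leq\Big(1+\frac c{1-e^{-\lambda}}\Big)\limsup_{n\to\infty}W_n,\quad\text{a.s.}
\end{equation}

Projecting $Y(n,t)$ on a leading eigenvector of $Q(n,t)$, and optimising over $t$, gives $\PP[W_n>\epsilon]\geq1-\Phi(\epsilon/\theta_n)$. By the Borel--Cantelli lemma, $\limsup_nW_n\geq\epsilon_*$ a.s., so $L\geq\epsilon_*^2/4$. Also $L\geq m_*$ by \eqref{eq.LM}. This proves (A).

For (B) we may assume that $m_*$ and $\epsilon_*$ are finite, so that $\theta_n\to0$. Let $v>0$ be an upper bound for the integrals in \eqref{eq.sigbdd}. If $\sigma$ vanishes a.e. on $[n,n+1]$, then $W_n=0$. Otherwise, apply Theorem~\ref{thm.key} on $[n,n+1]$ to the kernel $G(t,r)\one_{\{r>n\}}$, with the clock proportional to $\|\sigma(r)\|^2\,dr$ on that interval. As in \eqref{eq.opclock}, we get
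\[
\E W_n^2\leq300\Big\{\sup_{n\leq t\leq n+1}m(t)+\int_0^{\theta_n^2}\log(v/x)\,dx\Big\}.
\]
The integral tends to zero, so $\limsup_n\E W_n^2\leq300m_*$. By (G2) and the Borel--Cantelli lemma, $\limsup_nW_n\leq\sqrt{600m_*}+\epsilon_*$ a.s. Part (B) now follows from \eqref{eq.blocks}.\qed

\subsection{Proof of Theorem~\ref{thm.auto}}
Write $q(h)=\|Q_h\|$, so that $q(s,t)=q(t-s)$. Let $\tau=\tr Q_T$, $\Gamma=\Gamma([0,T])$ and
\[
\Delta=\int_0^Tq(h)\,\frac{dh}h=\int_0^T\log(T/h)\,dq(h).
\]
The uniform distribution on $[0,T]$ shows that $\Gamma\leq\Delta$.

For the reverse estimate, let $\mu\in\mathcal{P}$. Then $\int_h^T\mu([t-h,t])\,dt\leq h$. For $0<h\leq T/4$, Jensen's inequality gives
\[
\frac1T\int_h^T\log\frac1{\mu([t-h,t])}\,dt\geq\frac{T-h}T\log\frac{T-h}h\geq\frac34\log\frac{3T}{4h}\geq\frac12\log\frac Th.
\]
Therefore
\[
\sup_{t\leq T}D_\mu(t)\geq\frac1T\int_0^TD_\mu(t)\,dt\geq\frac12\int_0^{T/4}\log(T/h)\,dq(h)\geq\frac12(\Delta-\tau\log4).
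\]
Hence $\tau+\Gamma\leq\Psi(T)\leq3(\tau+\Gamma)$, and (A) follows from Theorem~\ref{thm.local}(A).

If $\Psi(1)=\infty$, then $\Psi(T)=\infty$ for all $T>0$. The process $Y(a,a+\cdot)$ has the law of $Y$, so (A) and (G1) show that $Y(a,\cdot)$ is a.s. unbounded on $[a,a+T]$. By \eqref{eq.markov}, so is $Y$. This proves (C).

Now let $0<\Psi(1)<\infty$. The uniform distribution on $[0,T]$ obeys \eqref{eq.dini}, so $Y$ has a continuous version. Put $\psi(t)=\Psi(t)+q(t)\log\log t$. This function is eventually non--decreasing and tends to infinity, so the bounded term $e^{tA}\xi$ may be ignored. The identity $Q_{2h}=Q_h+e^{hA}Q_h(e^{hA})^*$ gives $q(2h)\leq2q(h)$ and $\Psi(2t)\leq2\Psi(t)$. Hence $\psi(2t)\leq3\psi(t)$ for large $t$.

By (A) and (G2),
\[
\PP\Big[\sup_{t\leq2^n}\|Y(t)\|>\sqrt{600\Psi(2^n)}+2\sqrt{q(2^n)\log n}\Big]\leq n^{-2}.
\]
The upper bound in (B) follows from the Borel--Cantelli lemma and the doubling property of $\psi$.

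For the lower bound, consider the independent variables
\[
W_n=\sup_{2^n\leq t\leq2^{n+1}}\|Y(2^n,t)\|\leq2\sup_{2^n\leq t\leq2^{n+1}}\|Y(t)\|.
\]
By (A), (G1) and the Paley--Zygmund inequality, $\PP[W_n^2\geq\Psi(2^n)/360]$ is bounded away from zero. Moreover $\PP[W_n^2\geq q(2^n)\log n]\geq1-\Phi(\sqrt{\log n})$. So for large $n$,
\[
\PP\bigl[W_n^2\geq\max\{\Psi(2^n)/360,\ q(2^n)\log n\}\bigr]\geq1/n.
\]
Almost surely, infinitely many of these events occur. With the doubling property of $\psi$, this gives the lower bound in (B).\qed

\section{Proof of Theorem~\ref{thm.semi}}

We argue pathwise. The continuous function $z=\tilde X-Y$ obeys
\[
z(t)=U(t,0)\xi-\int_0^tU(t,s)f(\tilde X(s))\,ds.
\]
Since $\|f(x)\|\leq\beta\|x\|$, it follows that
\begin{equation}\label{eq.semi1}
\limsup_{t\to\infty}\|Y(t)\|\leq(1+\beta/\lambda)\limsup_{t\to\infty}\|\tilde X(t)\|.
\end{equation}
By strong continuity, $z(t+h)=U(t+h,t)\{z(t)-hf(\tilde X(t))\}+o(h)$ as $h\downarrow0$. The upper right Dini derivative of $\|z\|^2$ is therefore at most
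\[
-2\lambda\|z\|^2-2\langle z,f(z+Y)\rangle\leq-2\lambda\|z\|^2+2\beta\|z\|\|Y\|\leq-\lambda\|z\|^2+\frac{\beta^2}\lambda\|Y\|^2,
\]
where we have used \eqref{eq.f}. Integrating this differential inequality, and recalling that $\tilde X=z+Y$, gives
\begin{equation}\label{eq.semi2}
\limsup_{t\to\infty}\|\tilde X(t)\|\leq(1+\beta/\lambda)\limsup_{t\to\infty}\|Y(t)\|.
\end{equation}
The result follows from \eqref{eq.semi1}, \eqref{eq.semi2} and Theorem~\ref{thm.classify}.\qed

\end{document}
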